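# Thin structures and the optimal accuracy-stability tradeoff for neural networks in Fourier imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled neural networks can match the guarantees of compressed sensing. For piecewise smooth images, this means an error of order $m^{-1/2}$ plus the noise level from $m$ Fourier samples, up to logarithms. It is natural to ask how much further better frames, better sampling or learning can go, and at what cost in stability. We answer this for images made of $n$ superposed $C^\alpha$ layers whose edges may cross or nearly coincide. For every $n$, $\alpha>1$ and noise level, we determine the optimal error over all sampling patterns and reconstruction maps, up to logarithms. For $\alpha=2$, the noiseless rate is $m^{-n/(2n-1)}$, and gaining a factor $G$ over compressed sensing costs a stability constant of order $G^{4n-3}$. In general, the exponents solve an explicit integer optimization problem. The optimum is attained by a ReLU network of polylogarithmic depth, consisting of an unrolled stage and a stage learned from examples. It retains the compressed sensing guarantee for every training set. We also show that the null space property cannot give a rate exponent above $1/2$ from Fourier samples for any frame, including curvelets and shearlets.

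## 1 Introduction

Fourier imaging, of which magnetic resonance imaging is the standard example, is the following inverse problem:

$$\text{Given } y=Af+e, \text{ where } Af \text{ consists of } m \text{ Fourier samples of an image } f, \text{ recover } f.$$

Here $e$ is unknown noise. Compressed sensing supplies the benchmark. With variable-density sampling and wavelet or total variation regularization, piecewise smooth images are recovered with $L^2$-error of order $m^{-1/2}+\|e\|$, up to logarithms [18].

### 1.1 Stable neural networks and the sparsity benchmark

Trained networks often outperform such methods, but can be unstable and can create or remove details [4, 15]. Colbrook, Antun and Hansen [11] showed that unrolling gives networks with compressed sensing guarantees. Neyra-Nesterenko and Adcock [21] constructed such networks, called NESTANets, for analysis-sparsity in any frame satisfying the robust Null Space Property (rNSP).

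These works match the best known accuracy-stability tradeoff, but do not say what the best possible one is. Two related problems are posed in [21]. One is to find Fourier sampling strategies with the rNSP for curvelets or shearlets, which approximate images with $C^2$ edges at twice the rate of wavelets [8, 16]. The other is to combine unrolling with learning so as to beat model-based methods without giving up stability.

### 1.2 Thin structures, hallucinations and instabilities

The usual cartoon model has one isolated edge. Medical images also contain vessels, membranes and fissures, where several edges run close together. This makes no difference to sparse approximation rates, which are preserved under finite sums.

It does make a difference to Fourier sampling. The spectrum of a thin straight structure lies near a line, and any $m$ frequencies miss some line by an angle $1/m$. High-frequency samples therefore barely detect it. If its cross-section has vanishing moments, neither do low-frequency samples. Every reconstruction map must then either miss the structure when it is present or report it when it is absent. We show that this mechanism determines the optimal error.

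### 1.3 Contributions and related work

Our starting point is the question: *what is the best accuracy that any method can obtain from $m$ Fourier samples at a given noise level, and can an unrolled, trained network attain it?*

Theorem 1 answers the first part for images with any number of layers and any smoothness $\alpha>1$, with no separation condition on the edges. Theorem 2 answers the second part affirmatively. Corollary 3 gives the optimal accuracy-stability tradeoff, and Corollary 4 gives an obstruction to the rNSP for all frames. The main tool is a sharp moment inequality for piecewise polynomials with colliding breakpoints.

General forms of the tradeoff appear in [15], and a stability barrier for analytic functions appears in [2]. Near-optimal Fourier rates for univariate piecewise smooth functions are proved in [1]. Kutyniok and Lim [19] obtain a rate close to $m^{-1}$ for a subclass of single-edge $C^2$ cartoons whose significant shearlet coefficients are evenly spread over directions. Coherence-based sample estimates for wavelets and shearlets are compared in [3]. Algebraic methods treat one smooth edge [20], or piecewise constant images with edges given by a trigonometric polynomial [22]. Our concern is with $n\ge2$ layers, where we know of no earlier sharp rate.

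Several ingredients have precedents. The exponent $2n-1$ is familiar for $n$ colliding point sources [6] and $n$-atomic distributions [23]. For smooth layers it turns out to be only the first of a family of competing exponents. Treating dyadic frequency bands separately goes back at least to [9], and our unrolled iteration is a continuous variant of iterative hard thresholding [7]. The learned stage is a form of example-based super-resolution [14]. Recovering an edge below the grid scale from local averages is the idea of subcell resolution [17], analysed through inverse inequalities in [10].

### 1.4 Outline

Section 2 states and discusses the results. Section 3 proves the moment inequality and its sharpness. Sections 4 and 5 transfer these to images. Section 6 constructs the network, Section 7 completes the proofs, and Section 8 lists open problems.

## 2 Results and discussion

### 2.1 Images and measurements

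Images are real functions on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. We write $\|\cdot\|$ for $L^2$- and $\ell^2$-norms. Fix $n\ge1$ and $\alpha>1$, and set

$$r=\lceil\alpha\rceil-1,\qquad\text{so that}\qquad r\ge\max\{\alpha-1,\alpha/2\}.$$

The space $C^\alpha$ consists of functions whose derivatives of order $r$ are $(\alpha-r)$-Hölder. Fix also $K\ge K_0(\alpha)$, where $K_0$ is specified in Section 4. Constants, including those in $\lesssim$, depend only on $n,\alpha,K$ unless stated otherwise.

**Definition 1.** The class $\mathcal F_n$ consists of the images

$$f=f_0+\sum_{i=1}^n f_i\,1_{\{\varphi_i>0\}},\qquad \|f_i\|_{C^\alpha}\le1,\quad \|\varphi_i\|_{C^\alpha}\le K,\quad |\varphi_i|+|\nabla\varphi_i|\ge 1/K.$$

The curves $\{\varphi_i=0\}$ are the *edges* of $f$.

Thus $\mathcal F_1$ is a standard cartoon class, and each element of $\mathcal F_n$ is a sum of $n$ cartoons.

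**Definition 2.** A *scheme with $m$ samples* is an operator $Af=(\sqrt{w_\xi}\hat f(\xi))_{\xi\in\Omega}$, where $\Omega\subset\mathbb Z^2$, $|\Omega|\le m$, $w_\xi>0$ and

$$\sum_{\xi\in\Omega,\ |\xi|_\infty\le R}w_\xi\le100R^2,\qquad R\ge1. \tag{1}$$

Condition (1) fixes the units of the noise, and is irrelevant for noiseless data. It permits both unit weights and density compensation. The optimal error of a scheme is

$$\mathcal E(A,\eta)=\inf_{\mathcal R}\ \sup_{f\in\mathcal F_n,\ \|e\|\le\eta}\|f-\mathcal R(Af+e)\|,$$

where the infimum is over all maps $\mathcal R:\mathbb C^\Omega\to L^2(\mathbb T^2)$.

### 2.2 Main results: the optimal error and a network that attains it

Let $\mathcal D=\{1,\dots,r\}^{2n-2}$. For $\mathbf d\in\mathcal D$, define

$$|\mathbf d|=\sum_i d_i,\qquad \kappa(\mathbf d)=\prod_{i=1}^{2n-2}\Big(1+\frac{d_i}{d_1+\dots+d_i}\Big).$$

When $n=1$, the only element is the empty tuple, with $|\mathbf d|=0$ and $\kappa=1$. Set

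$$E(m,\eta)=\eta+\max_{\mathbf d\in\mathcal D}\Big(\frac{m^{-\alpha}+m^{-1/2}\eta}{m^{|\mathbf d|}}\Big)^{\frac1{2\kappa(\mathbf d)}},\qquad \beta(n,\alpha)=\min_{\mathbf d\in\mathcal D}\frac{\alpha+|\mathbf d|}{2\kappa(\mathbf d)}.$$

Then $E(m,0)=m^{-\beta(n,\alpha)}$. Throughout, $\tilde m=\lfloor m/\log^{13}m\rfloor$. The quantities $E(\tilde m,\eta)$ and $E(m,\eta)$ differ by at most a power of $\log m$.

**Theorem 1 (Optimal error).** *Let $0\le\eta\le1$. Every scheme with $m\ge1$ samples satisfies*
$$\mathcal E(A,\eta)\gtrsim E(m,\eta).$$
*For all sufficiently large $m$, there is a scheme $A_m$ with $m$ samples, depending only on $m$, such that*
$$\mathcal E(A_m,\eta)\lesssim E(\tilde m,\eta).$$

**Theorem 2 (Optimal networks from unrolling and learning).** *Let $m$ be sufficiently large. From any finite training set $\mathcal G\subset\mathcal F_n$ one can construct a ReLU network $\mathcal N_{\mathcal G}$, of depth $O(\log^3m)$ and size at most $m^C$, with the following properties.*

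*(i) For every $\mathcal G$, every $f\in\mathcal F_n$ and every $e$,*
$$\|f-\mathcal N_{\mathcal G}(A_mf+e)\|\lesssim\tilde m^{-1/2}+\|e\|.$$

*(ii) There is a set $\mathcal G$ with $|\mathcal G|\le m^C$ such that every $f\in\mathcal F_n$ satisfies*
$$\|f-\mathcal N_{\mathcal G}(A_mf+e)\|\lesssim E(\tilde m,\|e\|)\quad\text{for all } e. \tag{2}$$

*(iii) If $f$ and $N$ training images are drawn independently from any Borel probability measure on $\mathcal F_n\subset L^2$, then (2) holds with probability at least $1-m^C/N$.*

The network is not given the noise level. To compare with [11, 21], say that $(A,\mathcal R)$ has *accuracy $\varepsilon$ and stability constant $L$* if

$$\|f-\mathcal R(Af+e)\|\le\varepsilon+L\|e\|\qquad\text{for all } f\in\mathcal F_n\text{ and all } e.$$

**Corollary 3 (Optimal tradeoff).** *Define*
$$L_m(\varepsilon)=1+\max_{\mathbf d\in\mathcal D}\varepsilon^{1-2\kappa(\mathbf d)}m^{-|\mathbf d|-1/2}.$$
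*There is $c>0$ such that any pair with $m$ samples, accuracy $\varepsilon\le c$ and stability constant $L$ satisfies $\varepsilon\gtrsim m^{-\beta(n,\alpha)}$ and $L\gtrsim L_m(\varepsilon)$. Conversely, for every $\varepsilon\ge\tilde m^{-\beta(n,\alpha)}$, the network in Theorem 2(ii) has accuracy $C\varepsilon$ and stability constant $CL_{\tilde m}(\varepsilon)$.*

For the last result, discretize images by a Fourier multiplier $\mathsf P$ with finite-dimensional range $X$. Let $W^*:X\to\mathbb C^M$ be linear with $\|W^*x\|\ge\|x\|$. The pair $(A,W)$ has the rNSP of order $s$ if, for some $\rho<1$ and $\gamma>0$,

$$\|(W^*x)_S\|\le\frac{\rho}{\sqrt s}\|(W^*x)_{S^c}\|_{\ell^1}+\gamma\|Ax\|,\qquad x\in X,\ |S|\le s.$$

Write $\sigma_k(\cdot)_{\ell^1}$ for the best $k$-term approximation error in $\ell^1$.

**Corollary 4 (A barrier for all frames).** *Let $\nu>0$, and suppose that every single-layer image $f\in\mathcal F_1$ satisfies*
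$$\|f-\mathsf Pf\|\le C_1s^{-\nu},\qquad \sigma_k(W^*\mathsf Pf)_{\ell^1}/\sqrt k\le C_1k^{-\nu}\quad(1\le k\le s).$$
*If $A$ has $m$ samples and $(A,W)$ has the rNSP of order $s$, then $m\ge c\,s^{2\nu-\epsilon}$ for every $\epsilon>0$. Here $c>0$ depends only on $\epsilon,\nu,C_1,\alpha,K$.*

### 2.3 Discussion

First, the formulas are simplest when $1<\alpha\le2$. Then $\mathbf d=(1,\dots,1)$ and $\kappa=2n-1$, so

$$E(m,\eta)=\eta+m^{-1/2}\big(m^{1-\alpha}+\sqrt m\,\eta\big)^{\frac1{4n-2}},\qquad L_m\Big(\frac{m^{-1/2}}G\Big)=1+G^{4n-3}.$$

For $\alpha=2$ and $n=1,2,3$, the noiseless rates are $m^{-1}$, $m^{-2/3}$ and $m^{-3/5}$. By contrast, random combinations of curvelet coefficients give a rate close to $m^{-1}$ [12], by an argument that uses only coefficient decay and so applies to every $n$. Fourier sampling thus loses a power of $m$ as soon as two edges may approach each other.

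Second, the point-source exponent $2n-1$ gives the wrong answer for smoother images. For example,

$$\beta(2,\alpha)=\frac{\alpha+2}6\quad(1<\alpha\le7),\qquad \beta(2,\alpha)=\frac{3(\alpha+3)}{20}\quad(7\le\alpha\le17).$$

In the second range, the extremal structure is a pair of opposite stripes of width $\delta$, masked by a faint ramp of width $\delta^{2/3}$. In general $\kappa\le2^{2n-2}$, and rapidly increasing tuples approach this bound. Hence

$$\lim_{\alpha\to\infty}\beta(n,\alpha)/\alpha=2^{1-2n}.$$

Each extra layer divides the asymptotic benefit of smoothness by four.

Third, write $P_i=d_1+\dots+d_i$ and $P_0=0$. Since $1+d_i/P_i\le(1+P_i)/(1+P_{i-1})$, we have

$$1\le\kappa(\mathbf d)\le1+|\mathbf d|,\qquad \frac12<\beta(n,\alpha)\le\frac12+\frac{\alpha-1}{4n-2}. \tag{3}$$

So for fixed $n$ and small noise, the trained network improves on the compressed sensing guarantee by a power of $m$. No power can be gained uniformly in $n$, or when $\eta\ge m^{-1/2}$.

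Fourth, the sparsity rates of curvelets and shearlets for $C^2$ cartoons correspond to any $\nu<1$. In that case Corollary 4 says that the rNSP needs nearly $s^2$ samples, which cancels their advantage over wavelets. This does not conflict with [19], which does not assert the rNSP over all supports.

Finally, Section 7 contains two extensions, to unweighted noise and to adaptive sampling.

## 3 Moments of piecewise polynomials

For a bounded number of polynomials $p_j$ of bounded degree, and any interval $I$,

$$\int_I\prod_j|p_j|\gtrsim|I|\prod_j\sup_I|p_j|. \tag{4}$$

This follows by rescaling $I$ to $[0,1]$, normalizing each factor and using compactness. In particular, there is $\epsilon_0>0$ such that a polynomial of degree at most $3nr$ has at most half of its $L^1(I)$-mass on any subinterval of length $\epsilon_0|I|$.

### 3.1 The moment inequality

**Lemma 5.** *Let $0<h\le1$. Suppose that $v$ vanishes outside a subinterval of $[-h,h]$ divided into at most $2n-1$ pieces. Suppose that on each piece $v$ is a polynomial of degree less than $r$ with coefficients bounded by $1$. Then, for some $\mathbf d\in\mathcal D$,*
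$$\|v\|^{2\kappa(\mathbf d)}\lesssim h^{|\mathbf d|}\max_{0\le l\le2nr}\Big|\int v(t)(t/h)^l\,dt\Big|.$$

*Proof.* We test $v$ against a polynomial that follows its sign wherever this matters. Let $\mu$ be the maximum on the right, and assume $\delta=\|v\|^2>0$. By subdividing, assume that there are exactly $2n-1$ pieces.

Let $I_0$ be a piece on which $\int v^2$ is largest. Put $\ell=|I_0|$ and $a=\sup_{I_0}|v|$, so that $\delta\lesssim a^2\ell\lesssim\ell$. Move the origin to the midpoint of $I_0$. This changes $\mu$ and the coefficient bounds by constant factors. Label the other pieces $I_1,\dots,I_{2n-2}$ so that $\Delta_i=\sup_{I_i}|t|$ is nondecreasing. Then $\delta\lesssim\Delta_i\le2h$.

*Step 1: choice of $\mathbf d$.* Let $C_*\ge1$ be a constant to be fixed, and put $M_0=\delta$. Recursively, let $d_i$ be the least $d\in\{1,\dots,r\}$ with

$$C_*\Delta_i^{P_{i-1}+d+1}\le M_{i-1},$$

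and let $d_i=r$ if there is none. Set $P_i=P_{i-1}+d_i$ and $M_i=M_{i-1}\Delta_i^{d_i}$.

We have $M_{i-1}\lesssim C_*\Delta_i^{P_i}$. For $d_i\ge2$, this holds because $d=d_i-1$ fails the test. For $d_i=1$, it holds because $M_{i-1}=\delta\prod_{j<i}\Delta_j^{d_j}\lesssim\Delta_i^{1+P_{i-1}}$. Hence $M_i\gtrsim M_{i-1}^{1+d_i/P_i}$, and

$$M_{2n-2}\gtrsim\delta^{\kappa(\mathbf d)}, \tag{5}$$

with constants depending on $C_*$. In the rest of Steps 1 and 2, constants are independent of $C_*$.

Let $p_i$ be a Taylor polynomial of $v|_{I_i}$ of degree less than $d_i$. Either $p_i=v$ on $I_i$, or $d_i$ passes the test and $|v-p_i|\lesssim\Delta_i^{d_i}$ there. In both cases,

$$\int_{I_i}|v-p_i|\lesssim C_*^{-1}M_{i-1}\Delta_i^{-P_{i-1}}. \tag{6}$$

*Step 2: the test polynomial.* Suppose that $v|_{I_0}$ has $k$ roots in $I_0$, counted with multiplicity. Let $\omega_0$ be plus or minus the monic polynomial with these roots, with $v\omega_0\ge0$ on $I_0$. The interpolation remainder formula gives $a\lesssim\ell^k$. We take

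$$\omega(t)=\omega_0(t)\prod_{i\ge1}\prod_{z\in Z_i}(1-t/z),$$

with multisets $Z_i$ in the interior of $I_i$, chosen in increasing order of $i$.

A factor coming from $Z_j$, $j\ne i$, is positive on $I_i$ unless $I_j$ lies between $0$ and $I_i$. In that case it is negative and $j<i$. So the factors not coming from $Z_i$ have a constant, already determined sign in the interior of $I_i$.

Let $z_i\in I_i$ be at distance $\epsilon_0|I_i|$ from the endpoint nearer to $0$. Put into $Z_i$ the roots of $p_i$ strictly between $z_i$ and the far endpoint, with multiplicity. Add $z_i$ if this is needed to make $p_i\omega\ge0$ on that subinterval. If $p_i=0$, take $Z_i=\emptyset$. Then

$$|Z_i|\le d_i,\qquad \epsilon_0\Delta_i\le|z|\le\Delta_i\quad(z\in Z_i),\qquad \int_{I_i}p_i\omega\ge0,$$

where the last inequality follows from the choice of $\epsilon_0$.

Each factor $1-t/z$ is positive on $I_0$ and equals $1$ at the origin. Therefore (4) gives

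$$\int_{I_0}v\omega\gtrsim a\ell^{k+1}\gtrsim a^2\ell\gtrsim\delta.$$

On $I_i$, $i\ge1$, we have

$$|\omega|\lesssim\prod_{1\le j<i}(\Delta_i/\Delta_j)^{d_j}=\delta\,\Delta_i^{P_{i-1}}/M_{i-1}.$$

By (6), $\int_{I_i}|v-p_i||\omega|\lesssim\delta/C_*$. Fixing $C_*$ large enough, we obtain $\int v\omega\gtrsim\delta$.

*Step 3: conclusion.* As a polynomial in $t/h$, $\omega$ has degree at most $2nr$, and its coefficients are bounded by a constant times

$$\prod_i(h/\Delta_i)^{d_i}=h^{|\mathbf d|}\delta/M_{2n-2}.$$

Thus $M_{2n-2}\lesssim h^{|\mathbf d|}\mu$, and (5) completes the proof. ∎

### 3.2 Extremal profiles

**Lemma 6.** *Let $\mathbf d\in\mathcal D$ and $0<\delta\le1$. There is a function $v$, supported on an interval $[0,O(\delta^c)]$ with $c>0$, that consists of $2n-1$ polynomial pieces of degree less than $r$ with $O(1)$ coefficients and satisfies*
$$v=1\ \text{ on }(0,\delta),\qquad |\hat v(\zeta)|\lesssim\delta^{\kappa(\mathbf d)}|\zeta|^{|\mathbf d|}\quad(\zeta\in\mathbb R).$$

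*Proof.* For $n=1$, take $v=1_{[0,\delta]}$. Let $n\ge2$.

Suppose that adjacent entries $a,b$ of $\mathbf d$ are preceded by entries with sum $S$. The product of their two factors in $\kappa$, minus the same product in the order $b,a$, equals

$$\frac{2ab(b-a)}{(S+a)(S+b)(S+a+b)}.$$

So sorting $\mathbf d$ increasingly does not decrease $\kappa$, and we may assume that $\mathbf d$ is nondecreasing.

Write $P=|\mathbf d|$ and define

$$\ell_0=M_0=\delta,\qquad \ell_i=M_{i-1}^{1/P_i},\qquad M_i=M_{i-1}\ell_i^{d_i}=\ell_i^{P_i+d_i}.$$

Then $M_{2n-2}=\delta^{\kappa(\mathbf d)}$, and each $\ell_i$ is a positive power of $\delta$. The $\ell_i$ are nondecreasing, because $\ell_1=\delta^{1/d_1}$ and $\ell_{i+1}=\ell_i^{(P_i+d_i)/(P_i+d_{i+1})}$. Put $t_i=\ell_0+\dots+\ell_i\lesssim\ell_i$, $I_0=[0,t_0]$ and $I_i=[t_{i-1},t_i]$.

Consider functions supported on these intervals that are constant on $I_0$ and have degree less than $d_i$ on $I_i$. They form a space of dimension $P+1$. It contains some $v\ne0$ orthogonal to all polynomials of degree less than $P$.

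Such a $v$ has at least $P$ sign changes, and $P$ is the largest number possible in this space. Consequently no piece vanishes identically, $v$ changes sign at every interior breakpoint, and it has $d_i-1$ sign changes inside $I_i$. Normalize so that $v=1$ on $I_0$.

Let $\omega(t)=\prod_z(t-z)$, where $z$ runs over the $P-1$ sign changes other than $t_0$. Then $\int v\omega=0$, and $v\omega$ has constant sign outside $I_0$. Hence, for $i\ge1$,

$$\int_{I_i}|v\omega|\le\int_{I_0}|\omega|\le\delta\prod_zz.$$

Since $t_i\lesssim\ell_i$, we have $\sup_{t\in I_i}|t-z|\gtrsim\max\{z,\ell_i\}$. Also, $(t_{j-1},t_j]$ contains $d_j$ of the points $z$ for each $1\le j<i$. By (4),

$$\ell_i\sup_{I_i}|v|\lesssim\delta\prod_z\min\{1,z/\ell_i\}\lesssim\delta\prod_{1\le j<i}(\ell_j/\ell_i)^{d_j}=M_{i-1}\ell_i^{-P_{i-1}}=\ell_i^{d_i}.$$

Markov's inequality for polynomials now bounds all derivatives of $v|_{I_i}$ by a constant, and therefore also its coefficients. Moreover,

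$$\int|v|t^P\,dt\lesssim\delta^{1+P}+\sum_{i\ge1}\ell_i^{d_i+P}=\sum_{i\ge0}M_i\ell_i^{P-P_i}\lesssim M_{2n-2}.$$

The bound on $\hat v$ follows by subtracting from $e^{-2\pi i\zeta t}$ its Taylor polynomial of degree $P-1$. ∎

## 4 Nearly invisible structures

We now extend the profile of Lemma 6 along a direction that the samples miss.

Fix a smooth function $\varphi$ on $\mathbb R^2$ that has $0$ as a regular value, equals $x_1$ for $|x|\le1/6$, and equals a negative constant for $|x|\ge2/5$. Choose $K_0$ so that all rotations of $\varphi-t$, for sufficiently small $|t|$, satisfy the conditions on $\varphi_i$ in Definition 1 when viewed on the torus.

**Proposition 7.** *There is $c_0>0$ such that the following holds. Let $A$ have $m$ samples, $\mathbf d\in\mathcal D$ and $0<\delta\le c_0$.*

*(a) There are $f,f'\in\mathcal F_n$ with $\|f-f'\|\gtrsim\sqrt\delta$ and $\|A(f-f')\|\lesssim\delta^{\kappa(\mathbf d)}m^{|\mathbf d|+1/2}$.*

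*(b) If $\delta^{\kappa(\mathbf d)}m^{\alpha+|\mathbf d|}\le c_0$, there are $f,f'\in\mathcal F_n$ with $\|f-f'\|\gtrsim\sqrt\delta$ and $Af=Af'$.*

*Proof.* Write $\kappa=\kappa(\mathbf d)$ and $P=|\mathbf d|$, and take $v$ from Lemma 6. Fix a smooth function $b$, supported in $[-1/10,1/10]$ and equal to $1$ on $[-1/20,1/20]$. For $u=(\cos\theta,\sin\theta)$, let

$$v_\theta(x)=b(x\cdot u^\perp)\,v(x\cdot u),$$

periodized to the torus. This function equals $1$ on a rectangle of area $\delta/10$.

We can write $v=\sum_{i=1}^{2n}p_i1_{\{t>\tau_i\}}$, where the $p_i$ are polynomials with $O(1)$ coefficients. When $c_0$ is small, the $\tau_i$ are small and

$$v_\theta(x)=\sum_{i=1}^{2n}b(x\cdot u^\perp)\,b(x\cdot u)\,p_i(x\cdot u)\,1_{\{x\cdot u>\tau_i\}}.$$

On the support of each term, the half-plane agrees with a rotation of $\{\varphi>\tau_i\}$. Splitting the sum in half gives $c\,v_\theta=f-f'$, where $c>0$ is a constant and $f,f'\in\mathcal F_n$ have zero background.

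Let $\mathcal U\subset[0,\pi)$ be the set of angles at distance at least $1/m$, modulo $\pi$, from the direction of every nonzero $\xi\in\Omega$. It has measure at least $\pi-2$. Write $\langle\xi\rangle=\max\{1,|\xi|\}$. Since $\hat b$ decays rapidly, for any fixed $k\ge1$ and all nonzero $\xi\in\Omega$,

$$\int_{\mathcal U}|\hat b(\xi\cdot u^\perp)|\,d\theta\lesssim\int_{1/m}^\infty(1+|\xi|t)^{-k-1}dt\lesssim\langle\xi\rangle^{-1}(1+|\xi|/m)^{-k}.$$

The final bound also holds for $\xi=0$, and for $|\hat b|^2$ in place of $|\hat b|$. By Lemma 6,

$$|\hat v_\theta(\xi)|\lesssim\delta^\kappa\langle\xi\rangle^P|\hat b(\xi\cdot u^\perp)|.$$

Take $k$ large. Summing over dyadic annuli and using (1), we get

$$\int_{\mathcal U}\|Av_\theta\|^2d\theta\lesssim\delta^{2\kappa}\sum_{\xi\in\Omega}w_\xi\langle\xi\rangle^{2P-1}(1+|\xi|/m)^{-k}\lesssim\delta^{2\kappa}m^{2P+1}. \tag{7}$$

Some $\theta\in\mathcal U$ therefore gives (a).

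For (b), define the real function $g_\theta(x)=\sum_{\xi\in\Omega\cup(-\Omega)}\hat v_\theta(\xi)e^{2\pi i\xi\cdot x}$. Then $Ag_\theta=Av_\theta$. Since $|\Omega|\le m$,

$$\int_{\mathcal U}\|g_\theta\|_{C^\alpha}\,d\theta\lesssim\delta^\kappa\sum_{\xi\in\Omega}\langle\xi\rangle^{\alpha+P-1}(1+|\xi|/m)^{-k}\lesssim\delta^\kappa m^{\alpha+P}.$$

If $c_0$ is small, some $\theta$ has $\|g_\theta\|_{C^\alpha}\le1/2$. Give $f$ the background $-cg_\theta$. Then $Af=Af'$, while $|f-f'|\ge c/2$ on a rectangle of area $\delta/10$. ∎

## 5 Local stability

We next show that no local ambiguity is worse than those described by Lemma 5.

A *cutoff* will mean a compactly supported function of Gevrey class 2. Such functions exist with any prescribed plateau inside their support. The class is closed under products, rotations and multiplication by polynomials, and Fourier transforms of cutoffs decay like $\exp(-c|\zeta|^{1/2})$.

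Let $1/h$ be a large integer, and divide $\mathbb T^2$ into square cells $Q$ of side $h$ and centre $x_Q$. The *patch* of $f$ at $Q$ is $f_Q(z)=f(x_Q+hz)$. Let $\square=[-1/2,1/2]^2$, and let $\mathbb D$ be the disc $|z|\le6n+4$.

Fix a nonzero, nonnegative cutoff supported in $\square$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $r$ with respect to this weight. Given a finite family $\mathcal T$ of cutoffs, define the *features* of a patch $F$ by

$$\mathsf TF=\Big(\int(F-\Pi F)\phi\Big)_{\phi\in\mathcal T}.$$

We write $|\mathsf TF|$ for their $\ell^1$-norm. Finally, set

$$\Theta(t)=\max_{\mathbf d\in\mathcal D}\big(h^{1+|\mathbf d|}t\big)^{1/\kappa(\mathbf d)}.$$

Taking $\mathbf d=(1,\dots,1)$ for the first bound and using (3) for the second,

$$\Theta(t)\ge h\,t^{1/(2n-1)},\qquad \Theta(t)\le h\max\{1,t\}. \tag{8}$$

**Proposition 8.** *There is a finite family $\mathcal T$ of cutoffs supported in $\mathbb D$, independent of $h$, with the following property. If $h$ is sufficiently small and $V$ is the difference of two patches of images in $\mathcal F_n$, then*
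$$h\,\|V-\Pi V\|_{L^2(\square)}^2\lesssim\Theta\big(|\mathsf TV|+h^{\alpha-1}\big).$$

*Proof. Step 1: a polynomial model.* At most $2n$ edges meet $\mathbb D$. Choose a tangent line to each at a point of $\mathbb D$. Among the $2n+1$ directions with angles $\pi k/(2n+1)$, one makes an angle of at least $\pi/(4n+2)$ with all these lines. Take it as the $z_2$-axis.

The gradient of $z\mapsto h^{-1}\varphi_i(x_Q+hz)$ varies by $o(1)$ on bounded sets as $h\to0$, uniformly over the class. By the implicit function theorem, each of these edges is therefore a graph over $|z_1|\le1$. Before rescaling, the graph has bounded $C^\alpha$-norm. After rescaling, it is within $O(h^{\alpha-1})$ of the graph of a polynomial $q_i$ of degree at most $r$. Moreover, $|q_i'|\le\Lambda$ on $[-1,1]$ for a fixed integer $\Lambda$.

Call a polynomial *tame* if it has degree less than $r$ and its coefficients of degree $k$ are $O(h^k)$. By Taylor's theorem, the rescaled functions $f_i$ are within $O(h^r)$ of tame polynomials. Hence there is a function

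$$V_0=p_0+\sum_{i\le2n}p_i\,1_{\{z_2>q_i(z_1)\}},\qquad p_i\text{ tame},$$

such that, on $[-1,1]\times[-6n-2,6n+2]$,

$$\|V-V_0\|_{L^1}+\|V-V_0\|_{L^2}^2\lesssim h^{\alpha-1}. \tag{9}$$

*Step 2: the test functions.* Divide $[-1,1]$ into intervals $X$ of length $1/\Lambda$. For $1\le j\le6n+1$, let $Y_j^\pm=\pm[j,j+1]$. For each such interval $I$, fix a nonzero, nonnegative cutoff $b_I$ supported in $I$. Let $c_j$ be a cutoff supported in $[-j-1,j+1]$ and equal to $1$ on $[-j,j]$. Let $\mathcal T$ consist of all the functions

$$b_X(z_1)\,b_{Y_j^\pm}(z_2)\,z_1^kz_2^l,\qquad b_X(z_1)\,c_j(z_2)\,z_1^kz_2^l,\qquad 0\le k,l\le3nr^2,$$

in each of the $2n+1$ coordinate systems.

Put $\mu=|\mathsf TV|+h^{\alpha-1}\lesssim1$. By (9), the integral of $V_0-\Pi V$ against each test function of the chosen system is $O(\mu)$.

*Step 3: reduction to lines.* Fix $X$. Each $q_i(X)$ has length at most $1$, so it meets at most three of the intervals $Y_j^\pm$. We can therefore choose $j$ such that no graph meets either box $X\times Y_j^\pm$.

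On these boxes $V_0$ equals tame polynomials $p_\pm$. The Gram matrices of monomials with respect to our weights are invertible. So the first type of test function shows that $p_\pm-\Pi V$ has $O(\mu)$ coefficients. It follows that $U=V_0-p_-$ also has $O(\mu)$ integrals against the test functions of the chosen system.

On $X\times[-j-1,j+1]$, the function $U$ is the sum of the terms $p_i1_{\{z_2>q_i(z_1)\}}$ for which $q_i(X)\subset(-j,j)$. Since $c_j=1$ on $[-j,j]$, each function

$$z_1\mapsto\int U(z_1,z_2)\,c_j(z_2)\,z_2^l\,dz_2,\qquad 0\le l\le2nr,$$

is a polynomial on $X$ of degree at most $r(r+l)\le3nr^2$. The second type of test function shows that it is $O(\mu)$ throughout $X$.

Now fix $z_1\in X$. On $[-j-1,j+1]$, the function $U(z_1,\cdot)$ has at most $2n$ breakpoints. It vanishes below the first, and equals $p_+-p_-=O(\mu)$ above the last. Let $w$ be its restriction to the interval between them. Then $w$ has at most $2n-1$ tame pieces, and its moments of order at most $2nr$ are $O(\mu)$.

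By tameness, a constant multiple of $t\mapsto w(t/h)$ satisfies the hypotheses of Lemma 5, with $(6n+1)h$ in place of $h$. That lemma gives $h\|w\|^2\lesssim\Theta(\mu)$.

Integrate over $z_1\in[-1,1]$, noting that the rotated square $[-1,1]^2$ contains $\square$. With (9), this gives

$$h\|V-\Pi V\|^2_{L^2(\square)}\lesssim\Theta(\mu)+h\mu^2+h\mu.$$

The last two terms are $O(\Theta(\mu))$ by (8). ∎

## 6 Unrolling and learning

### 6.1 The class of neural networks

We use standard feedforward ReLU networks. The inputs are the real and imaginary parts of $y$. The outputs are the coefficients of the reconstruction in a fixed finite family of functions in $L^2(\mathbb T^2)$. Size means the number of weights.

For $u\in\mathbb R^N$, let $\lambda$ be the $(2s+1)$th largest of the numbers $|u_i|$, with $\lambda=0$ if $N\le2s$. Define

$$\mathcal S_s(u)_i=(u_i-\lambda)_+-(-u_i-\lambda)_+,\qquad \|u\|_{(k)}=\max_{|S|\le k}\|u_S\|.$$

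**Lemma 9.** *The map $\mathcal S_s$ is a ReLU network of depth $O(\log^2N)$ and polynomial size. Its values are $2s$-sparse, and every $s$-sparse $x$ satisfies*
$$\|\mathcal S_s(u)-x\|\le3\|u-x\|_{(3s)}.$$

*Proof.* Absolute values and pairwise maxima and minima each take one ReLU layer. So $\lambda$ can be computed by Batcher's sorting network [5], which has depth $O(\log^2N)$. Sparsity is immediate.

If $\lambda>0$, then at least $s$ indices outside the support of $x$ have $|u_i|\ge\lambda$. Hence $\sqrt s\lambda\le\|u-x\|_{(3s)}$. Let $S$ be the union of the supports of $x$ and $\mathcal S_s(u)$. Then $|S|\le3s$, and the error is at most $\|(u-x)_S\|+\sqrt{3s}\lambda$. ∎

### 6.2 The sampling scheme and the unrolled stage

From now on, $m$ is large and

$$h=1/\tilde m,\qquad J=\lceil\log_2(\tilde m\log^3m)\rceil,\qquad s=\lceil\tilde m\log^7m\rceil,\qquad q=\lfloor m/(J+1)\rfloor.$$

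Let $0\le\chi\le1$ be an even cutoff supported in $(-1,1)^2$ and equal to $1$ on $[-1/2,1/2]^2$. Put $\psi_0=\chi$ and $\psi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$. For $j\ge1$, $\psi_j$ vanishes unless $2^{j-2}<|\xi|_\infty<2^j$. We write $\psi(D)$ for the Fourier multiplier with symbol $\psi$.

For $0\le j\le J$, let $\Gamma_j=\{-2^j,\dots,2^j-1\}^2$ and $N_j=|\Gamma_j|=4^{j+1}$. Let $x_j\in\mathbb R^{N_j}$ list the values of $N_j^{-1/2}\psi_j(D)f$ on the grid of spacing $2^{-j-1}$. If $U_j$ is the unitary discrete Fourier matrix, then

$$U_jx_j=(\psi_j(\xi)\hat f(\xi))_{\xi\in\Gamma_j}.$$

Draw $q$ frequencies independently and uniformly from $\Gamma_j$. Let $B_j$ consist of the corresponding rows of $\sqrt{N_j/q}\,U_j$.

We use the restricted isometry theorem for bounded orthonormal systems [13, Thm. 12.32] in the following form. There is an absolute constant $C$ such that, if $N_j\le m^3$ and $Cs\log^4m\le q\le m$, then with probability at least $1-m^{-2}$,

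$$\tfrac56\|x\|^2\le\|B_jx\|^2\le\tfrac76\|x\|^2\qquad\text{for all $6s$-sparse } x\in\mathbb C^{N_j}. \tag{10}$$

Our parameters satisfy these conditions. Fix a draw for which (10) holds for every $j$.

Let $k_j(\xi)$ be the number of times $\xi$ was drawn at level $j$. Define $A_m$ by

$$w_\xi=\sum_{j=0}^J\frac{N_j}q\,k_j(\xi)\,\psi_j(\xi)^2,\qquad \Omega=\{\xi:w_\xi>0\}.$$

Then $|\Omega|\le m$. The sum in (1) is at most $\sum_{2^{j-2}\le R}N_j\le100R^2$, so $A_m$ is a scheme. It is a dyadic form of inverse square law sampling.

Given $y=A_mf+e$, form $y_j\in\mathbb C^q$ with entries $\sqrt{N_j/(qw_\xi)}\,\psi_j(\xi)y_\xi$, one for each $\xi$ drawn at level $j$. The entry is zero if $\psi_j(\xi)=0$. Then

$$y_j=B_jx_j+e_j,\qquad \sum_j\|e_j\|^2=\|e\|^2.$$

Starting from zero, perform $\lceil(\alpha+1)\log_2m\rceil$ iterations of

$$x\mapsto\mathcal S_s\big(x+\operatorname{Re}B_j^*(y_j-B_jx)\big), \tag{11}$$

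and call the result $\tilde x_j$. The output of the first stage is

$$\tilde f(x)=\operatorname{Re}\sum_{j=0}^J\ \sum_{\xi:\,\psi_j(\xi)\ne0}(U_j\tilde x_j)_\xi\,e^{2\pi i\xi\cdot x}.$$

We will use that the $t$-neighbourhood of the edges has area $O(t)$. Indeed, $|\varphi_i|\lesssim t$ within distance $t$ of the $i$th edge. Also, the torus is covered by $O(1)$ squares on each of which either $\varphi_i$ or one of its partial derivatives is bounded away from zero.

**Lemma 10.** *Let $f\in\mathcal F_n$, $\eta=\|e\|$ and $g=\tilde f-\chi(2^{-J}D)f$. Then*
$$\|g\|\lesssim\eta+h^{\alpha/2},\qquad \sum_\xi\min\{1,h|\xi|\}^{2r}|\hat g(\xi)|^2\lesssim\eta^2+h^{2\alpha-1}.$$

*Proof.* Suppose that $x$ is at distance more than $2^{-j}\log^3m$ from the edges. Within that distance of $x$, $f$ agrees with a periodic function of bounded $C^\alpha$-norm. The kernel of $\psi_j(D)$ has mass $O(\exp(-c\log^{3/2}m))$ beyond that distance, and all its moments vanish when $j\ge1$. Therefore $|\psi_j(D)f(x)|\lesssim2^{-j\alpha}$.

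The number of remaining grid points is $O(2^j\log^3m)$, which is at most $s$. Thus $x_j=x_j'+x_j''$, where $x_j'$ is $s$-sparse and $\|x_j''\|_\infty\lesssim N_j^{-1/2}2^{-j\alpha}$. If $N_j\le s$, we take $x_j''=0$. Otherwise, splitting $x_j''$ into $\lceil N_j/s\rceil$ blocks and using (10) gives

$$\|x_j''\|+\|B_jx_j''\|\lesssim2^{j(1-\alpha)}s^{-1/2}.$$

Let $x^+$ be the image of a $2s$-sparse vector $x$ under (11). By (10), principal submatrices of $I-B_j^*B_j$ of order at most $6s$ have norm at most $1/6$. Lemma 9 therefore gives

$$\|x^+-x_j'\|\le\tfrac12\|x-x_j'\|+4\|e_j+B_jx_j''\|.$$

Since $\|x_j'\|\lesssim1$, we conclude that

$$\|\tilde x_j-x_j\|\lesssim\|e_j\|+1_{\{N_j>s\}}2^{j(1-\alpha)}s^{-1/2}+m^{-\alpha-1}.$$

The bands have bounded overlap, so we may sum squares. The first claim follows from

$$\sum_{N_j>s}4^{j(1-\alpha)}/s\lesssim s^{-\alpha}\le h^\alpha.$$

For the second, use $\min\{1,t\}^r\le\min\{1,t^{\alpha-1}\}$ and $(J+1)h^{2\alpha-2}/s\lesssim h^{2\alpha-1}$. ∎

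### 6.3 The learned stage

Call $Q$ an *edge cell* of $f$ if $x_Q+h\mathbb D$ meets an edge. There are $O(1/h)$ such cells. Fix an integer $s'=O(1/h)$ that is at least $|\mathcal T|$ times their number for every $f\in\mathcal F_n$. On all other cells, Taylor's theorem gives

$$|\mathsf Tf_Q|+\|f_Q-\Pi f_Q\|_{L^2(\square)}\lesssim h^r. \tag{12}$$

*Training.* Let $\tau=h^{\alpha-1}$. The feature vectors of all patches of images in $\mathcal F_n$ lie in a fixed bounded subset of $\mathbb R^{\mathcal T}$. Cover it by $O(\tau^{-|\mathcal T|})$ disjoint cubes of side $\tau$. For each cube containing the feature vector of a training patch, store one such patch. Call the stored patches $G_1,\dots,G_p$, and let $G_0=0$. Define

$$\operatorname{dist}(f,\mathcal G)=\max_Q\min_i|\mathsf T(f_Q-G_i)|\lesssim1.$$

*Selection.* For $u\in\mathbb R^{\mathcal T}$, put

$$D_i=|u-\mathsf TG_i|,\qquad t_i=\Big(1-\tau^{-1}\sum_j(D_i-D_j)_+\Big)_+,$$

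$$\lambda_i(u)=\min\Big\{1,\sum_{j\le i}t_j\Big\}-\min\Big\{1,\sum_{j<i}t_j\Big\}.$$

This is a ReLU network of constant depth and polynomial size. An index minimizing $D_i$ has $t_i=1$. Hence

$$\lambda_i\ge0,\qquad \sum_i\lambda_i=1,\qquad \lambda_0(0)=1,\qquad \lambda_i>0\ \Rightarrow\ D_i\le\min_jD_j+\tau. \tag{13}$$

*Reconstruction.* Threshold the features of all cells jointly, by setting

$$(\tilde u_Q)_Q=\mathcal S_{s'}\big((\mathsf T\tilde f_Q)_Q\big).$$

On the cell $Q$, in the coordinate $z\in\square$, the output $\mathcal N_{\mathcal G}(y)$ is

$$\Pi\tilde f_Q+\sum_i\lambda_i(\tilde u_Q)\,(G_i-\Pi G_i).$$

The thresholding confines learned detail to $O(1/h)$ of the $h^{-2}$ cells, which limits the harm that a poor training set can do. By Lemma 9, the full network has depth $O(\log^3m)$ and size at most $m^C$.

**Theorem 11 (Error bound for the network).** *For $f\in\mathcal F_n$ and $\eta=\|e\|$,*
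$$\|f-\mathcal N_{\mathcal G}(A_mf+e)\|^2\lesssim\eta^2+\Theta\big(h^{\alpha-1}+h^{-1/2}\eta+\operatorname{dist}(f,\mathcal G)\big).$$

*Proof.* Put $\mu=h^{\alpha-1}+h^{-1/2}\eta$. Write $\tilde f-f=g-f^{\mathrm{hi}}$, with $g$ as in Lemma 10 and $f^{\mathrm{hi}}=f-\chi(2^{-J}D)f$.

Each entry of $\mathsf TF$ and each coefficient of $\Pi F$ is the integral of $F$ against a fixed cutoff. For $F=f_Q^{\mathrm{hi}}$, such an integral is bounded by a constant times

$$\sum_{|\xi|\ge2^{J-1}}e^{-c(h|\xi|)^{1/2}}.$$

Since $h2^J\ge\log^3m$, this is smaller than any power of $h$.

The discs $x_Q+h\mathbb D$ have bounded overlap, so $h^2\sum_Q|\mathsf Tg_Q|^2\lesssim\|g\|^2$ for any function $g$. Since $\mathsf T$ annihilates polynomials of degree less than $r$, the Bramble–Hilbert lemma also bounds this sum by $Ch^{2r}|g|_{H^r}^2$. Apply the first bound to the frequencies of $g$ above $1/h$, and the second to those below. Lemma 10 then gives

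$$\sum_Q|\mathsf T(\tilde f-f)_Q|^2\lesssim\mu^2/h. \tag{14}$$

In the same way, bounded overlap and Lemma 10 give

$$h^2\sum_Q\|\Pi(\tilde f-f)_Q\|_{L^2(\square)}^2\lesssim\eta^2+h^\alpha. \tag{15}$$

Let $u_Q=\mathsf Tf_Q$ on edge cells and $u_Q=0$ elsewhere. Then $u$ is $s'$-sparse. By Lemma 9, (12) and (14),

$$\|\tilde u-u\|\lesssim\mu h^{-1/2}+\sqrt{s'}\,h^r\lesssim\mu h^{-1/2}.$$

Let $\mathcal A$ consist of the edge cells and the cells with $\tilde u_Q\ne0$. Then $h|\mathcal A|\lesssim1$. Put $\mu_Q=|\tilde u_Q-\mathsf Tf_Q|$. The Cauchy–Schwarz inequality and (12) give

$$h\sum_{Q\in\mathcal A}\mu_Q\lesssim\mu. \tag{16}$$

In view of (15), it remains to bound $h^2\sum_Q\rho_Q^2$, where

$$\rho_Q=\Big\|f_Q-\Pi f_Q-\sum_i\lambda_i(\tilde u_Q)(G_i-\Pi G_i)\Big\|_{L^2(\square)}.$$

If $Q\notin\mathcal A$, then $\lambda_0=1$ and $\rho_Q\lesssim h^r$. These cells contribute $O(h^{2r})$, which is $O(h^\alpha)$.

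If $Q\in\mathcal A$ and $\lambda_i(\tilde u_Q)>0$, then (13) gives

$$|\mathsf T(f_Q-G_i)|\le2\mu_Q+\tau+\operatorname{dist}(f,\mathcal G).$$

Proposition 8 and convexity of the norm imply that $h\rho_Q^2\lesssim\Theta(\mu_Q+\tau+\operatorname{dist}(f,\mathcal G))$. The function $\Theta$ is a maximum of finitely many concave powers. Applying Jensen's inequality to each, with (16) and $h|\mathcal A|\lesssim1$, gives

$$h^2\sum_{Q\in\mathcal A}\rho_Q^2\lesssim\Theta\big(\mu+\operatorname{dist}(f,\mathcal G)\big).$$

Finally, $h^\alpha\le\Theta(h^{\alpha-1})$ by (8). ∎

## 7 Final arguments

*Proof of Theorem 2.* Since $\operatorname{dist}(f,\mathcal G)\lesssim1$, Theorem 11 and (8) bound the squared error by a constant times $\eta^2+h+h^{1/2}\eta$. This proves (i).

Next, observe that

$$E(\tilde m,\eta)=\eta+\Theta(h^{\alpha-1}+h^{-1/2}\eta)^{1/2}.$$

So (2) holds whenever $\operatorname{dist}(f,\mathcal G)\lesssim\tau$. This is the case if every $\mathsf Tf_Q$ lies in a cube with a stored patch. For (ii), choose one training image for each cube reached by a patch of an image in $\mathcal F_n$.

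For (iii), fix $Q$ and let $\pi_k$ be the probability that $\mathsf Tf_Q$ lies in the $k$th cube. The probability that no training image has its patch at $Q$ in the same cube is

$$\sum_k\pi_k(1-\pi_k)^N\lesssim\tau^{-|\mathcal T|}/N.$$

A union bound over the $h^{-2}$ cells completes the proof. ∎

*Proof of Theorem 1.* The upper bound follows from Theorem 2(ii). For the lower bound, if $f,f'\in\mathcal F_n$ and $\|A(f-f')\|\le\eta$, then both images can produce the same data. Hence $\mathcal E(A,\eta)\ge\|f-f'\|/2$.

For each $\mathbf d$ and a small constant $c$, apply this to Proposition 7(b) and, when $\eta>0$, to Proposition 7(a), with

$$\delta=c\,\big(m^{-\alpha-|\mathbf d|}\big)^{1/\kappa(\mathbf d)}\qquad\text{and}\qquad\delta=c\,\big(\eta\,m^{-1/2-|\mathbf d|}\big)^{1/\kappa(\mathbf d)},$$

respectively. Apply it also to the constant images $0$ and $\eta/10$, which is permitted by (1). Together these give $\mathcal E(A,\eta)\gtrsim E(m,\eta)$. ∎

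*Proof of Corollary 3.* Theorem 1 gives $\varepsilon+L\eta\ge c_1E(m,\eta)$ for $0\le\eta\le1$. Taking $\eta=0$ bounds $\varepsilon$. If $\varepsilon\le c_1/2$, take

$$\eta=\min\Big\{\frac{2\varepsilon}{c_1},\ \min_{\mathbf d}\Big(\frac{2\varepsilon}{c_1}\Big)^{2\kappa(\mathbf d)}m^{|\mathbf d|+1/2}\Big\}.$$

Then $c_1E(m,\eta)\ge2\varepsilon$, so $L\ge\varepsilon/\eta\gtrsim L_m(\varepsilon)$.

For the converse, use $t^{1/(2\kappa)}\le\varepsilon+\varepsilon^{1-2\kappa}t$ with $t=\tilde m^{-|\mathbf d|-1/2}\eta$. This gives $E(\tilde m,\eta)\le2\varepsilon+L_{\tilde m}(\varepsilon)\eta$. ∎

*Proof of Corollary 4.* Fix $n$. By adjusting the constant, we may assume $s\ge2n$. Proposition 7(b) gives a sum $v$ of $2n$ elements of $\mathcal F_1$ with $Av=0$ and $\|v\|\gtrsim m^{-\beta(n,\alpha)}$. Since $\mathsf P$ is a Fourier multiplier, $A\mathsf Pv=0$.

Let $z=W^*\mathsf Pv$, let $S$ index its $s$ largest entries, and put $\sigma=\sigma_s(z)_{\ell^1}$. The rNSP gives $\|z_S\|\le\sigma/\sqrt s$. Consequently,

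$$\|z_{S^c}\|^2\le\sigma\|z_S\|/\sqrt s\le\sigma^2/s.$$

Applying the hypothesis to each summand with $k=\lfloor s/(2n)\rfloor$, we obtain

$$m^{-\beta(n,\alpha)}\lesssim\|v-\mathsf Pv\|+\sqrt2\,\sigma/\sqrt s\lesssim s^{-\nu},$$

with constants now depending also on $\nu$ and $C_1$. By (3), we can choose $n$ so that $\nu/\beta(n,\alpha)\ge2\nu-\epsilon$. ∎

**Remark 1 (Unweighted noise).** Suppose that $n\ge2$, that all weights must equal $1$, and that $\eta\le1/m$. Then the optimal error is $E(m,\sqrt m\eta)$ up to logarithms, so the exponents are not an artefact of density compensation.

For the lower bound, the sum in (7) is now $O(m^{2P})$, since $P\ge2$ and $|\Omega|\le m$. The additive term $\sqrt m\eta$ is dominated by the term with $\mathbf d=(1,\dots,1)$. For the upper bound, apply (10) to a conjugated row of $U_j$ restricted to $\min\{s,N_j\}$ coordinates. This gives $k_j(\xi)N_j/q\le\frac76\max\{1,N_j/s\}$. Hence the weights of $A_m$ are at most $m$, and reweighting the data increases the noise by a factor of at most $\sqrt m$.

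**Remark 2 (Adaptive sampling).** Suppose that each frequency is chosen deterministically from the previous measurements. Run the procedure on the zero image to obtain $\Omega$. Proposition 7(b) gives an image $f-f'\in\mathcal F_{2n}$ that produces the same sequence of samples. So the noiseless error on $\mathcal F_{2n}$ is at least of order $m^{-\beta(n,\alpha)}$. In particular, adaptivity does not improve the limiting exponent $1/2$.

## 8 Conclusions

We have determined, up to logarithms, the optimal accuracy and stability of Fourier imaging for layered piecewise smooth images. Both are governed by thin structures whose cross-sections cancel across several scales. An unrolled network with one learned stage attains the optimum, and keeps the compressed sensing guarantee when its training set is unrepresentative.

Several questions remain. We have not optimized the logarithmic factors. The size of the learned stage and the number of training images are polynomial in $m$, but with large exponents, and we make no claim about practical performance. As in [21], stability here means a uniform error bound under worst-case noise, and the optimal error under random noise is a separate problem. It would also be of interest to find the exact rate for adaptive sampling, and to treat non-Cartesian, multi-coil and three-dimensional acquisition.
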